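# A Short Proof of the Guarantee for Contrastive Unsupervised Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Khandeparkar, Khodak, Plevrakis and Saunshi (2019) proved that minimizing an empirical contrastive loss yields a representation with guaranteed performance on average classification tasks. Their proof rests on symmetrization, a vector-contraction theorem and three applications of concentration inequalities. We give a short, self-contained proof that replaces these with one elementary comparison and one use of Azuma's inequality. The comparison says that a training sample raises a maximum no more, on average, than random linear noise does, even if the gain from the noise is capped. The same argument covers any number of negative samples and gives explicit constants.

## 1 Introduction

Contrastive learning trains a representation to give similar pairs of points a larger inner product than random pairs. Arora et al. (2019) model similar pairs as independent draws from a common latent class. Their main theorem bounds the downstream loss of the learned representation by the unsupervised loss of any competitor, plus a generalization error measured by an empirical Rademacher complexity.

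Most of the machinery behind this theorem goes into the generalization error. The existing proof introduces a second Rademacher complexity, that of the loss class. It reaches this quantity by symmetrization, shows that it concentrates, and then removes it with the vector-contraction theorem of Maurer (2016). We show that the detour is unnecessary. Our contributions are as follows.

1. We compare a training sample directly with noise on the representation, by measuring every function against the current maximizer (Lemma 4.1).
2. We telescope this comparison along the sample. A single martingale then gives the high-probability bound, already in terms of the empirical complexity.
3. We handle class collisions by linearity of expectation, treating both losses and every number of negative samples at once.

Sections 2 and 3 give the setting and the statements, and Sections 4 and 5 contain the proofs. Section 6 compares the argument with earlier ones and credits the ideas it shares with them.

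## 2 Framework for Contrastive Learning

The setting is that of Arora et al. Let $\mathcal F$ be a class of functions $f:\mathcal X\to\mathbb R^d$ with $\|f(x)\|\le R$. As usual, suprema over $\mathcal F$ are taken to be measurable.

### Latent Classes

Each class $c$ has a distribution $\mathcal D_c$ on $\mathcal X$, and $\rho$ is a distribution on classes. To generate a sample
$$z=(x,x^+,x_1^-,\dots,x_k^-),$$
draw $c^+,c_1^-,\dots,c_k^-$ independently from $\rho$. Then draw $x,x^+\sim\mathcal D_{c^+}$ and $x_i^-\sim\mathcal D_{c_i^-}$ independently. We write $f(z)\in\mathbb R^{(k+2)d}$ for the concatenated representations of these points.

### Losses and the Algorithm

The loss is either the hinge loss $\ell(v)=\max\{0,1+\max_i(-v_i)\}$ or the logistic loss $\ell(v)=\log_2(1+\sum_i e^{-v_i})$. Let $v_J$ be the restriction of $v$ to an index set $J$, and give the empty vector loss $0$. Both losses are convex and nonnegative, and satisfy
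$$|\ell(v)-\ell(v')|\le\tfrac32\|v-v'\|_\infty,\tag{1}$$
$$\ell(v_J)\le\ell(v)\le\ell(v_J)+\ell(v_{J^c}).\tag{2}$$
For (1), note that $\ell$ is nonincreasing in each coordinate, and lowering all coordinates by $t\ge0$ raises it by at most $t/\ln2$. Property (2) is immediate for the hinge loss. For the logistic loss it follows from $1+p\le1+p+q\le(1+p)(1+q)$ for $p,q\ge0$.

Define
$$g_f(z)=\ell\Big(\big\{f(x)^T(f(x^+)-f(x_i^-))\big\}_{i=1}^k\Big),\qquad L_{un}(f)=\mathbb E\,g_f(z).$$
Given independent samples $\mathcal S=(z_1,\dots,z_M)$, the algorithm returns $\widehat f\in\arg\min_{f\in\mathcal F}\sum_j g_f(z_j)$. The complexity of $\mathcal F$ is measured by
$$\mathcal R_{\mathcal S}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{j=1}^M\langle\sigma_j,f(z_j)\rangle,$$
where the $\sigma_j$ are independent and uniform on $\{\pm1\}^{(k+2)d}$.

### Class Collision

Let $I=\{i:c_i^-=c^+\}$, and set
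$$\tau=\mathbb P(c_1^-=c^+),\qquad \tau_k=\mathbb P(I\ne\emptyset),\qquad \tau'=\mathbb P(|I|=k),\qquad b=\mathbb E\,\ell(0_I).$$
We assume $\tau_k<1$. The loss with collisions removed and the intraclass deviation are
$$L_{un}^{\ne}(f)=\mathbb E\Big[\ell\big(\{f(x)^T(f(x^+)-f(x_i^-))\}_{i\notin I}\big)\ \Big|\ |I|<k\Big],$$
$$s(f)=\mathbb E\Big[\sqrt{\|\Sigma(f,c^+)\|_2}\;\|f(x)\|\ \Big|\ c_1^-=c^+\Big].$$
Here $\Sigma(f,c)$ is the covariance of $f$ under $\mathcal D_c$. If $\tau=0$, put $s(f)=0$.

### Supervised Tasks

A task $\mathcal T$ is a finite set of classes with a label distribution $\mathcal D_{\mathcal T}$. With $\mu_c=\mathbb E_{x\sim\mathcal D_c}f(x)$, the mean classifier has loss
$$L_{sup}^\mu(\mathcal T,f)=\mathbb E_{c\sim\mathcal D_{\mathcal T}}\,\mathbb E_{x\sim\mathcal D_c}\,\ell\big(\{f(x)^T(\mu_c-\mu_{c'})\}_{c'\in\mathcal T\setminus\{c\}}\big).$$
This is at least the loss $L_{sup}(\mathcal T,f)$ of the best linear classifier on top of $f$.

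Let $Q$ be the set of distinct classes among $c^+,c_1^-,\dots,c_k^-$, and let $\mathcal D$ be the law of $Q$ given $I=\emptyset$. Put
$$\rho^+_{min}(\mathcal T)=\min_{c\in\mathcal T}\mathbb P(c^+=c\mid Q=\mathcal T,\ I=\emptyset),\qquad p_{max}(\mathcal T)=\max_c\mathcal D_{\mathcal T}(c).$$
The quantity to be bounded is
$$\mathcal L(f)=\mathbb E_{\mathcal T\sim\mathcal D}\left[\frac{\rho^+_{min}(\mathcal T)}{p_{max}(\mathcal T)}\,L^\mu_{sup}(\mathcal T,f)\right].$$
For $k=1$, we write $L_{sup}(f)$ and $L_{sup}^\mu(f)$ for the unweighted averages over $\mathcal T\sim\mathcal D$.

## 3 Overview of Analysis and Results

Fix $\delta\in(0,1)$ and let
$$Gen_M=32R\,\frac{\mathcal R_{\mathcal S}(\mathcal F)}{M}+34R^2\sqrt{\frac{\ln(1/\delta)}{M}}.$$

**Theorem 3.1 (binary version).** *Let $k=1$ and let the label distributions be uniform. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
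$$L_{sup}(\widehat f)\le L^\mu_{sup}(\widehat f)\le\frac{L_{un}(f)-\tau+Gen_M}{1-\tau}\le L_{un}^{\ne}(f)+\frac{3\tau\,s(f)+Gen_M}{1-\tau}.$$

**Theorem 3.2 ($k$ negative samples).** *For any $k\ge1$ and any label distributions, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\mathcal L(\widehat f)\le\frac{L_{un}(f)-b+Gen_M}{1-\tau_k}\le\frac{(1-\tau')L_{un}^{\ne}(f)+3k\tau\,s(f)+Gen_M}{1-\tau_k}.$$

**Remark.** Theorem 3.1 contains Theorems 4.1 and 4.5 of Arora et al. Theorem 3.2 contains their Theorem B.1, the formal version of their Theorem 6.1. Their error term has the same $\mathcal R_{\mathcal S}(\mathcal F)$, with coefficients of order $R\sqrt k$ and $R^2+\log k$ in place of $R$ and $R^2$.

Both theorems follow from a statistical lemma and a population lemma.

**Lemma 3.3.** *With probability at least $1-\delta$, we have $L_{un}(\widehat f)\le\inf_{f\in\mathcal F}L_{un}(f)+Gen_M$.*

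**Lemma 3.4.** *Every $f\in\mathcal F$ satisfies*
$$(1-\tau_k)\,\mathcal L(f)\le L_{un}(f)-b\le(1-\tau')L_{un}^{\ne}(f)+3k\tau\,s(f).$$

*Proof of Theorems 3.1 and 3.2.* Apply the left inequality of Lemma 3.4 to $\widehat f$, then Lemma 3.3, then the right inequality of Lemma 3.4 to $f$. This proves Theorem 3.2.

For $k=1$ we have $\tau_k=\tau'=b=\tau$, since $\ell(0)=1$. The classes $c^+,c_1^-$ are exchangeable, so $\rho^+_{min}=1/2$. Uniform labels give $p_{max}=1/2$, and hence $\mathcal L=L^\mu_{sup}$. ∎

## 4 Generalization via Noise Replacement

We need two classical inequalities, recalled here with their proofs.

*Khintchine's inequality.* For a uniform sign vector $\sigma$ and any vector $a$,
$$\mathbb E\,\langle\sigma,a\rangle_+\ge\|a\|/4.\tag{3}$$
Indeed, if $\|a\|=1$, then $Y=\langle\sigma,a\rangle$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. Hölder's inequality gives $1\le(\mathbb E|Y|)^{2/3}3^{1/3}$, and symmetry gives $\mathbb EY_+=\frac12\mathbb E|Y|$.

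*Azuma's inequality.* If $\xi_1,\dots,\xi_M$ are martingale differences with $|\xi_j|\le C$, then with probability at least $1-\delta$,
$$\sum_j\xi_j\le C\sqrt{2M\ln(1/\delta)}.\tag{4}$$
Indeed, by convexity the conditional mean of $e^{t\xi_j}$ is at most $\cosh(tC)\le e^{t^2C^2/2}$. Now apply Markov's inequality to $e^{t\sum_j\xi_j}$ and optimize $t$.

The only property of the loss used in this section is that, for $f,h\in\mathcal F$,
$$|g_f(z)-g_h(z)|\le\min\big\{4R\,\|f(z)-h(z)\|,\ 6R^2\big\}.\tag{5}$$
To see this, put $\Delta=f-h$. The $i$th argument of $\ell$ always lies in $[-2R^2,2R^2]$. Passing from $h$ to $f$ changes it by at most
$$R\big(2\|\Delta(x)\|+\|\Delta(x^+)\|+\|\Delta(x_i^-)\|\big)\le\sqrt6\,R\,\|\Delta(z)\|.$$
Both bounds in (5) now follow from (1).

### 4.1 Replacing One Sample

For a bounded function $A:\mathcal F\to\mathbb R$, define the *capped noisy maximum*
$$W_A(z)=\min\Big\{\mathbb E_\sigma\sup_f\big[A(f)+32R\langle\sigma,f(z)\rangle\big],\ \ \sup A+12R^2\Big\}.$$
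The cap keeps the fluctuations of $W_A$ independent of $d$ and $k$.

**Lemma 4.1.** *We have $W_A(z)\ge\sup A$ for all $z$, and*
$$\mathbb E_z\sup_f\big[A(f)+L_{un}(f)-g_f(z)\big]\le\mathbb E_z\,W_A(z).$$

*Proof.* We may assume that $A$ attains its supremum at some $h$. Otherwise, raise its value at a near-maximizer to $\sup A$, which changes each side by an arbitrarily small amount. Subtract a constant so that $A\le A(h)=0$, and put $e_f=g_f-g_h$. We claim that
$$A(f)+2|e_f(z)|\le W_A(z)\qquad\text{for all }f\text{ and }z.\tag{6}$$

By (5), the left side is at most the cap $12R^2$. In the other term of the minimum, subtract the mean-zero quantity $32R\langle\sigma,h(z)\rangle$ and keep only the candidates $h$ and $f$. That term is then at least
$$\mathbb E_\sigma\max\big\{0,\ A(f)+32R\langle\sigma,f(z)-h(z)\rangle\big\}\ \ge\ A(f)+8R\|f(z)-h(z)\|,$$
where we used $0\ge A(f)$ and (3). Together with (5), this proves (6). Taking $f=h$ gives $W_A\ge0$.

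Now use (6) once on average and once at $z$:
$$A(f)+\mathbb Ee_f-e_f(z)=\tfrac12\,\mathbb E\big[A(f)+2e_f\big]+\tfrac12\big[A(f)-2e_f(z)\big]\le\tfrac12\,\mathbb EW_A+\tfrac12W_A(z).$$
Take the supremum over $f$ and then the mean over $z$. The left side differs from the bracket in the lemma by $L_{un}(h)-g_h(z)$, which has mean zero and does not depend on $f$. ∎

### 4.2 Replacing All Samples

*Proof of Lemma 3.3.* Fix $f^*\in\mathcal F$. Define data terms and noise terms by
$$X_j(f)=L_{un}(f)-L_{un}(f^*)-g_f(z_j)+g_{f^*}(z_j),\qquad N_j(f)=32R\langle\sigma_j,f(z_j)\rangle,$$
and replace the former by the latter one at a time:
$$H_j=\sup_f\Big[\sum_{i\le j}N_i(f)+\sum_{i>j}X_i(f)\Big],\qquad 0\le j\le M.$$
Let $\mathbb E_j$ denote expectation given $z_1,\dots,z_j$, so that all signs are averaged out. By the definitions of $\widehat f$ and $\mathcal R_{\mathcal S}$,
$$H_0\ge M\big(L_{un}(\widehat f)-L_{un}(f^*)\big),\qquad\mathbb E_MH_M=32R\,\mathcal R_{\mathcal S}(\mathcal F).\tag{7}$$

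The function $A_j=\sum_{i<j}N_i+\sum_{i>j}X_i$ does not involve $(z_j,\sigma_j)$. We have $H_{j-1}=\sup(A_j+X_j)$ and $H_j=\sup(A_j+N_j)$. Setting $W_j=W_{A_j}(z_j)$, we obtain
$$\mathbb E_{j-1}H_{j-1}\le\mathbb E_{j-1}W_j,\qquad\mathbb E_jW_j\le\mathbb E_jH_j.$$
The first inequality is Lemma 4.1 with $A_j$ held fixed, since $g_{f^*}(z_j)-L_{un}(f^*)$ has mean zero. The second holds by the definition of $W_A$. Telescoping gives
$$
\begin{aligned}
H_0-\mathbb E_MH_M&=\sum_{j=1}^M\Big[(\mathbb E_j-\mathbb E_{j-1})H_0+\mathbb E_{j-1}H_{j-1}-\mathbb E_jH_j\Big]\\
&\le\sum_{j=1}^M(\mathbb E_j-\mathbb E_{j-1})(H_0-W_j).
\end{aligned}\tag{8}
$$

The terms of the last sum are martingale differences. Changing $z_j$ alone moves $H_0$ by at most $12R^2$, by (5). It also moves $W_j$ by at most $12R^2$, because $W_j\in[\sup A_j,\ \sup A_j+12R^2]$. Since $z_j$ is independent of all the other variables, each difference is at most $24R^2$ in absolute value.

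As $24\sqrt2<34$, combining (4), (7) and (8) shows that
$$L_{un}(\widehat f)\le L_{un}(f^*)+Gen_M$$
with probability at least $1-\delta$. Finally, let $f^*$ run through a sequence whose losses decrease to $\inf_f L_{un}(f)$. The corresponding events are nested, so their intersection also has probability at least $1-\delta$. ∎

## 5 Guaranteed Average Classification

*Proof of Lemma 3.4.* Write $v_i=f(x)^T(f(x^+)-f(x_i^-))$.

**Lower bound.** Given $x$ and the classes, $v$ has mean $m$, where $m_i=f(x)^T(\mu_{c^+}-\mu_{c_i^-})$. Jensen's inequality gives $L_{un}(f)\ge\mathbb E\,\ell(m)$.

We now discard coordinates using (2). If $I\ne\emptyset$, keep only $m_I=0_I$, which contributes $b$ in total. If $I=\emptyset$, keep one coordinate for each class in $Q\setminus\{c^+\}$. Thus
$$L_{un}(f)-b\ge(1-\tau_k)\,\mathbb E\Big[\ell\big(\{f(x)^T(\mu_{c^+}-\mu_c)\}_{c\in Q\setminus\{c^+\}}\big)\ \Big|\ I=\emptyset\Big].$$
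Given also $Q=\mathcal T$, the label $c^+$ takes each value $c\in\mathcal T$ with probability at least $\rho^+_{min}(\mathcal T)\,\mathcal D_{\mathcal T}(c)/p_{max}(\mathcal T)$. Since $\ell\ge0$, the displayed conditional expectation is at least $\mathcal L(f)$.

**Upper bound.** By (2) and then (1),
$$\ell(v)\le\ell(v_{I^c})+\ell(0_I)+\tfrac32\sum_{i=1}^k\mathbf 1\{c_i^-=c^+\}\,|v_i|.$$
The first two terms have means $(1-\tau')L_{un}^{\ne}(f)$ and $b$. Given $x$ and $c_i^-=c^+=c$, the variable $v_i$ has mean zero and variance $2f(x)^T\Sigma(f,c)f(x)$. Its mean absolute value is therefore at most $\sqrt{2\|\Sigma(f,c)\|_2}\,\|f(x)\|$. So each of the $k$ summands has mean at most $\sqrt2\,\tau\,s(f)$. Since $\frac32\sqrt2<3$, the bound follows. ∎

## 6 Related Work

The framework and the theorems are due to Arora et al. (2019), as is the division into a statistical and a population statement. Section 5 keeps their use of Jensen's inequality, property (2), the reweighting of labels and the variance estimate. The table shows what changes. It includes the steps inside the two results they import: the Rademacher bound (Bartlett and Mendelson, 2002; Mohri et al., 2018) and vector contraction (Maurer, 2016).

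| Step | Original proof | Present proof |
|---|---|---|
| Reaching $\mathcal R_{\mathcal S}(\mathcal F)$ | Symmetrization with a ghost sample, then vector contraction with a Jacobian estimate | Lemma 4.1, summed in (8) |
| High probability | McDiarmid's inequality twice, Hoeffding's inequality, union bounds | Azuma's inequality, applied once to the same sum |
| Cost of a collision | A separate argument for each loss | Inequality (1) |
| Several collisions | An auxiliary class distribution and a computation of conditional collision counts | Linearity of expectation |

The closest technical antecedent of Section 4 is Maurer's proof, which extends that of Meir and Zhang (2003); see also Ledoux and Talagrand (1991). From it we take two ideas: replacing one term of a supremum at a time, and applying Khintchine's inequality to two candidates. Those arguments compare two Rademacher averages on a fixed sample, so symmetrization and concentration must be supplied separately. Lemma 4.1 acts on the unsymmetrized data and tolerates a cap, which lets the replacement also deliver the tail bound. Related one-step comparisons between data and noise appear in the random playout method of Rakhlin et al. (2012). Our bound on the martingale increments is the usual one from the method of bounded differences (McDiarmid, 1989).

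Later work on contrastive learning has mainly sharpened or extended the guarantee. Ash et al. (2022) refine the trade-off between collisions and class coverage. They and Lei et al. (2023) use Lipschitz continuity in the $\ell_\infty$ norm to improve the dependence on $k$, so we do not claim that observation as new. With covering numbers and a worst-case complexity, Lei et al. obtain a better dependence on $k$ than ours. Li et al. (2026) analyze a different population objective, for which more negative samples help. Wang et al. (2026) relax the conditional independence of similar pairs, and their generalization argument again goes through vector contraction.

## 7 Conclusion

The guarantee of Arora et al. follows from Jensen's inequality, a variance estimate and one telescoping sum that trades samples for noise. The statistical part of the argument uses only (5) and the fact that the samples are i.i.d. With adjusted constants, it therefore applies to any bounded loss that is Lipschitz in the representations.
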